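# Publishing Learnable Classifiers: Composable Black-Box Privacy Equals Model Extraction, under LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mozafari and Zaniolo asked whether a classifier can be handed to the public with the privacy of a black box that only answers prediction queries. We study this question for efficient attackers who have arbitrary background knowledge and see polynomially many releases. Our negative results assume the hardness of Learning with Errors (LWE), and efficiency is measured by circuit size.

For every class of classifiers that is efficiently PAC learnable with queries, we give a complete answer. Any publisher with black-box privacy can be replaced by an efficient algorithm that only queries the black box. The probability of each prediction changes by an arbitrarily small inverse polynomial, on every table and every input. In particular, publication without accuracy loss is possible if and only if the classifier can be extracted exactly through queries. This determines which learnable classes have composable virtual black-box obfuscation with auxiliary input. For arbitrary classes, such publication requires that efficiently chosen queries determine the classifier.

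For Naïve Bayesian Classifiers (NBCs), assuming also fully homomorphic encryption, impossibility holds for one release and no background knowledge. Any table can be extended so that the black box of its NBC hides the original records, while every program that reproduces the NBC's predictions on the training records reveals the whole table. Hence a single monotone threshold gate cannot be obfuscated.

## 1. INTRODUCTION

The holder of a sensitive table can share a classifier in two ways: it can answer prediction queries, or it can publish a program. Publishing is far more convenient, but the program may disclose things that the queries would not. Mozafari and Zaniolo [23] accept the risk of the queries and ask whether an NBC can be published at no further cost in privacy. They show how to change its counts, without changing any prediction, so as to limit the inferences of an attacker with a specified prior. We study the comparison with the black box itself.

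**What a black box can hide.** Fix a profile $\alpha\in\{0,1\}^n$. Consider two tables, each containing the records $(0^n,0)$ and $(1^n,0)$.

- $T^1_\alpha$ also contains $n^2$ copies of $(\alpha,1)$. Its NBC predicts 1 at $\alpha$ and nowhere else.
- $T^0_\alpha$ also contains $n^2$ copies of $(\alpha,0)$ and one copy of $(\alpha,1)$. Its NBC always predicts 0.

An attacker, Bob, who cannot guess $\alpha$ cannot tell the two black boxes apart. The counts, however, give $\alpha$ away. Cryptography seems to offer a remedy: publish a program that compares a hash of its input with a stored value. If Bob knows $\alpha$ he can run the program on it, but then he could also have queried the black box.

One might hope to protect the hidden parts of every classifier in some such way. The only obvious alternative is to *extract* a model through queries and publish the result. That is perfectly safe, but it loses every prediction that the queries fail to uncover.

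**Problem statement.** We ask which classifiers can be published, and how accurately, if the release must disclose nothing beyond the black box. The release may be any program of polynomial size. The publisher sees the whole table and may use unlimited time.

**Attack model.** Bob is efficient, holds arbitrary background knowledge, sees polynomially many independently produced releases, and outputs one bit. Privacy means that an efficient simulator, with the same knowledge and the black boxes, can roughly match his output probability. The simulator need not produce a model, and it may choose its queries after reading Bob's knowledge. Thus the definition does not visibly involve extraction.

**Contributions.** Assuming LWE, we prove the following.

1. For learnable classes, one sequence of queries, made before any background knowledge is seen, suffices to estimate the outcome of *every* test of a given polynomial size on a private release (Theorem 2).
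2. Consequently, for these classes, private publishing and model extraction achieve the same accuracy on every table, up to any inverse polynomial (Theorem 5). Lossless private publishing is equivalent to exact extraction. Without learnability, it still forces efficiently chosen queries to determine the classifier (Corollary 6).
3. NBCs with integer weights in $\{0,\dots,t(n)\}$ can be published privately and losslessly exactly when $t$ is bounded. For unrestricted NBCs, every private publisher has training accuracy at most $1/2+o(1)$ on some table where the NBC has accuracy $1-o(1)$ (Corollaries 8 and 9).
4. Assuming also unleveled fully homomorphic encryption, a single lossless NBC release can reveal an entire table to an attacker with no background knowledge, although the black box hides its sensitive records (Theorem 10).

These results concern guarantees that must hold for all tables. The tables and background knowledge in our attacks are constructed for the purpose.

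**Overview of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 defines privacy and states the main theorem, which Section 5 proves. Section 6 derives the consequences for accuracy, Section 7 treats NBCs, and Section 8 concludes.

## 2. RELATED WORK

**Privacy of mining results.** Kantarcioğlu, Jin and Clifton [22] study what a black-box classifier discloses. The guarantees of [23] are relative to a given prior, and our results do not contradict them. Dwork and Naor [16] use background knowledge to show that a useful release cannot be as private as having no access at all. Our simulator has the black boxes, and the main difficulty is to control what it does with them.

**Limits of obfuscation.** Our privacy notion is virtual black-box (VBB) security [5], with auxiliary input [19] and under composition [6, 14]. Barak et al. [5] construct unobfuscatable families, including constant-depth threshold circuits under number-theoretic assumptions. Theorem 10 needs just one gate.

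Goldwasser and Kalai [19] and Bitansky et al. [7] work toward a classification of obfuscatable classes. Assuming witness encryption, the latter rule out auxiliary-input obfuscation for families of superpolynomial pseudo-entropy, such as pseudorandom functions. That argument rests on incompressibility and does not reach learnable classes.

Wee [25] observes that obfuscation amounts to exact learning if the simulator must reproduce the entire program. The one-bit definition escapes this argument. Indeed, a single point function can be obfuscated under strong assumptions [13, 25], even with auxiliary input [13].

**The closest attacks.** Brzuska and Mittelbach [11] show that indistinguishability obfuscation conflicts with auxiliary-input obfuscation of multi-bit point functions. Alagic et al. [3] rule out auxiliary-input VBB obfuscation of these functions under LWE. Together with [14], this essentially gives the lossless point-function case of our result.

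The combination of homomorphic encryption and lockable obfuscation in Lemma 1 is taken from [3, 4, 8]. In the impossibility proofs of [3, 4], the function is designed for the attack, and the location of its secret is known. Here the class is arbitrary, the release need not be accurate, and the failure of the attack must be turned into an efficient extractor.

**Learning and extraction.** Model extraction is studied in [24]. Ghazi, Manurangsi and Steinke [18] relate defenses against it to agnostic learning; they consider servers rather than published programs. We use the bounds of [1, 2] on learning halfspaces from queries. Two further ideas are borrowed: removing an oracle by learning from trial runs, as in [15], and the minimax argument from the hard-core lemma [21].

## 3. NOTATIONS

For each $n$ we have a nonempty set $\mathcal T_n$ of tables, each described by $\mathrm{poly}(n)$ bits. A table $T$ determines a classifier $f_T:\{0,1\}^n\to\{0,1\}$ with a circuit of size $\mathrm{poly}(n)$. We call this collection a *family*.

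Throughout, *efficient* means computable by polynomial-size, possibly randomized, circuits. Asymptotic statements are for all sufficiently large $n$.

A *publisher* is any randomized map $\mathrm{Pub}$ from $\mathcal T_n$ to strings of a fixed polynomial length, called *releases*. When discussing accuracy, we read a release $R$ as a circuit and write $R(x)$ for its prediction. A *test* is a string $a$ describing a circuit that maps releases to $\pm1$. Malformed strings describe constant circuits. An *extractor* is an efficient deterministic circuit whose only input is oracle access to $f_T$.

| Notation | Explanation |
|---|---|
| $f_T$ | classifier obtained from table $T$ |
| $R$ | a release drawn from $\mathrm{Pub}(T)$ |
| $p(T,a)$ | $\mathbb E[a(R)]$, the mean outcome of test $a$ |
| $z$ | background knowledge |
| $\mathcal B,\ \mathcal S$ | Bob and his simulator |
| $E^{f}$ | output of extractor $E$ with black box $f$ |

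*Table 1: Notation.*

**DEFINITION 1 (LEARNABLE FAMILY).** *A family is learnable if for every inverse polynomial $\delta$ there is an efficient $L$ with the following property. For every $T$ and every distribution $D$ on $\{0,1\}^n$, given independent examples from $D$ labeled by $f_T$, and oracle access to $f_T$, $L$ outputs a circuit $h$ with*
$$\mathbb E_h\Pr_{x\sim D}[h(x)\ne f_T(x)]\le\delta .$$

This is PAC learning with membership queries. Linear classifiers and constant-degree polynomial threshold functions are learnable [9], which covers NBCs. So are polynomial-size decision trees [12].

If we drop the bound on running time, *every* family has such a learner, and it needs no queries. It takes polynomially many examples and returns the first consistent circuit within the family's size bound [9]. We call it the *exhaustive learner*.

## 4. BLACK-BOX PRIVACY FOR RELEASES

**DEFINITION 2 (BLACK-BOX PRIVACY).** *A publisher is private if for every polynomially bounded $k$ and every efficient $\mathcal B$ with one output bit, there is an efficient oracle circuit $\mathcal S$ with one output bit such that, for all $T_1,\dots,T_k\in\mathcal T_n$ and all $z$ of the length that $\mathcal B$ expects,*
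$$\Big|\Pr[\mathcal B(R_1,\dots,R_k,z)=1]-\Pr[\mathcal S^{f_{T_1},\dots,f_{T_k}}(z)=1]\Big|\le\frac13. \tag{1}$$
*Here the releases $R_i\leftarrow\mathrm{Pub}(T_i)$ are drawn independently.*

The usual definition demands negligible error. Allowing $1/3$ strengthens our negative results, and our positive results have error zero.

### 4.1 Cryptographic tools

By LWE we mean hardness against polynomial-size circuits, with the subexponential modulus-to-noise ratio used in [20, 26]. We need only two consequences, stated for security parameter $n$.

**Leveled homomorphic encryption [10].** For any polynomial size bound fixed in advance, there is a public-key scheme with the following properties. From $pk$, $\mathrm{Enc}_{pk}(u)$ and a circuit $F$ within the bound, one can efficiently compute a ciphertext that decrypts to $F(u)$. Also, $(pk,\mathrm{Enc}_{pk}(u))$ is computationally indistinguishable from $(pk,\mathrm{Enc}_{pk}(0^{|u|}))$.

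**Lockable obfuscation [20, 26].** For a circuit $G$ with $n$ output bits, a string $\beta\in\{0,1\}^n$ and a message, one can efficiently generate a program $\mathrm{Lock}(G,\beta,\mathit{msg})$. It returns $\mathit{msg}$ on every input that $G$ maps to $\beta$. For any fixed $G$ and $\mathit{msg}$, and uniform $\beta$, it is computationally indistinguishable from an efficiently samplable dummy program that depends only on size parameters.

We use the standard versions with bounded noise, in which both correctness properties always hold. Define an *envelope* by
$$\mathrm{Env}(u,\beta,\mathit{msg})=\big(pk,\ \mathrm{Enc}_{pk}(u),\ \mathrm{Lock}(\mathrm{Dec}_{sk},\beta,\mathit{msg})\big),$$
with fresh keys. A *blank envelope* $z^*$ of the same dimensions consists of a fresh public key, an encryption of zeros, and a dummy program.

**LEMMA 1 (cf. [3, 4, 8]).**

*(i) Given $\mathrm{Env}(u,\beta,\mathit{msg})$ and any circuit $F$ within the size bound with $F(u)=\beta$, one can efficiently recover $\mathit{msg}$.*

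*(ii) Let $(u,\mathit{msg},\xi)$ be arbitrarily distributed strings of fixed polynomial lengths. If $\beta$ is uniform and independent of them, then $(\xi,\mathrm{Env}(u,\beta,\mathit{msg}))$ and $(\xi,z^*)$ are computationally indistinguishable. For distinguishers of a given polynomial size, the negligible bound does not depend on the distribution.*

PROOF. For (i), evaluate $F$ homomorphically and give the resulting ciphertext to the locked program. For (ii), fix the value of $(u,\mathit{msg},\xi)$ that maximizes the advantage. Conditioned on the keys, $\beta$ is uniform, so the locked program can be replaced by a dummy. The secret key is then unused, so $u$ can be replaced by zeros. The bound is uniform because security against circuits covers the worst choice at each $n$. □

### 4.2 The main theorem

**THEOREM 2.** *Assume LWE. Let $\mathrm{Pub}$ be a private publisher, $s$ a polynomial and $\varepsilon$ an inverse polynomial.*

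*(a) If the family is learnable, there are an extractor $E$ and an efficient deterministic function $H$ such that*
$$\big|H(E^{f_T},a)-p(T,a)\big|\le\varepsilon\qquad\text{for all }T\in\mathcal T_n\text{ and all }a\in\{0,1\}^{s}. \tag{2}$$

*(b) For an arbitrary family, (2) holds with an extractor $E$ and a possibly inefficient function $H$.*

The extractor never sees $a$, and $H$ has no black box. A test may contain a complete description of $T$, so (2) covers tests that probe the release exactly where the classifier is hardest to explore.

## 5. FROM SIMULATORS TO EXTRACTORS

The proof has four steps. Step 1 fixes an attacker, and hence a simulator. Step 2 learns substitutes for the simulator's black boxes. Step 3 shows that any sign correlated with a test of the release can be weakly predicted from queries made in advance. Step 4 combines the weak predictors.

We prove both parts together. For (a), $L$ is the efficient learner. For (b), it is the exhaustive learner. Set
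$$\eta=\varepsilon/2,\qquad m=\lceil 2n/\eta^2\rceil,\qquad k=(n+1)m,\qquad \gamma=\frac1{100k^2}.$$
Split $\{1,\dots,k\}$ into blocks $I_0,\dots,I_n$ of size $m$, and let $j(i)$ be the index of the block containing $i$. In this section the bits of $\beta$ are written as signs.

### 5.1 Step 1: The attacker

Given $R_1,\dots,R_k$ and $z$, Bob builds the following circuit $F$. Its input is a list $u=(a_i,c_i)_{i\le k}$ of tests $a_i\in\{0,1\}^s$ and signs $c_i$. It computes
$$\hat\sigma_j=\operatorname{sign}\sum_{i\in I_j}c_i\,a_i(R_i)\qquad(0\le j\le n),$$
with $\operatorname{sign}0=1$, and outputs $(\hat\sigma_0\hat\sigma_j)_{j=1}^n$.

Bob treats $z$ as an envelope with a one-bit message and tries to open it with $F$. He outputs the message, or 0 if this fails. The size of $F$ is bounded by a fixed polynomial, which we take as the size bound for envelopes.

Let $\mathcal S$ be the simulator that Definition 2 provides for this attacker. We may assume that it makes exactly $q\ge1$ queries. A query $(i,x)$ asks for the value of the $i$-th black box at $x$.

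Now let $\mu$ be any distribution on triples $(T,a,y)\in\mathcal T_n\times\{0,1\}^s\times\{\pm1\}$, and consider Figure 1. Neither Bob nor $\mathcal S$ depends on $\mu$.

> **Experiment** Attack($\mu$)
>
> 1. Draw $(T_i,a_i,y_i)\sim\mu$ independently for $i\le k$. Write $f_i=f_{T_i}$ and $\mathbf f=(f_1,\dots,f_k)$.
> 2. Draw uniform signs $\sigma_0,\dots,\sigma_n$ and a uniform bit $b$.
> 3. Set $c_i=y_i\sigma_{j(i)}$, $\ u=(a_i,c_i)_{i\le k}$ and $\beta=(\sigma_0\sigma_j)_{j=1}^n$.
> 4. Set $z=\mathrm{Env}(u,\beta,b)$.

*Figure 1: Generating the tables and the background knowledge.*

**LEMMA 3.** *If $\mathbb E_\mu[y\,p(T,a)]>\eta$, then $\Pr[\mathcal S^{\mathbf f}(z)=b]\ge 2/3-(n+1)e^{-n}$.*

PROOF. The signs $\sigma_{j(i)}c_ia_i(R_i)=y_ia_i(R_i)$ are independent, and each has mean greater than $\eta$. By Hoeffding's inequality,
$$\Pr[\hat\sigma_j\ne\sigma_j]\le e^{-m\eta^2/2}\le e^{-n}.$$
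Thus $F(u)=\beta$, and Bob outputs $b$, except with probability $(n+1)e^{-n}$. Apply (1) to each fixed value of $(T_1,\dots,T_k,z,b)$ and average. □

### 5.2 Step 2: Substitutes for the black boxes

Given $\mathbf f$, define a distribution $D_{\mathbf f}$ as follows. Run $\mathcal S^{\mathbf f}(z^*)$ on a fresh blank envelope, choose one of its $q$ queries $(i,x)$ uniformly, and return $x$. This distribution can be sampled efficiently with the black boxes.

For each $i$, run $L$ on $f_i$ with examples from $D_{\mathbf f}$ and $\delta=1/(100k^2q)$. Call the resulting circuits $\mathbf h=(h_1,\dots,h_k)$. They are computed from the black boxes and fresh coins alone.

A query $(i,x)$ is *bad* if $h_i(x)\ne f_i(x)$. In a fresh run of $\mathcal S^{\mathbf f}(z^*)$, the expected number of bad queries is at most
$$q\sum_{i\le k}\mathbb E\Pr_{x\sim D_{\mathbf f}}[h_i(x)\ne f_i(x)]\le qk\delta .$$
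Runs with $\mathbf f$ and with $\mathbf h$ on the same input and coins coincide until the first bad query is asked. Therefore
$$\Pr[\mathcal S^{\mathbf h}(z^*)\text{ asks a bad query}]\le\frac1{100k}. \tag{3}$$

### 5.3 Step 3: Weak prediction

We would like to transfer (3) to the real envelope. Lemma 1 does not allow this directly. Recognizing bad queries requires $\mathbf f$, and $\mathbf f$ together with $u$ may determine $\beta$.

We therefore examine one black box at a time. Recognizing a bad query to box $t$ requires only $f_t$, which can compromise only the sign $\sigma_{j(t)}$. The string $\beta$ was chosen to be independent of each single sign.

**DEFINITION 3 (PREDICTOR).** *A predictor of size $M$ is a $\pm1$-valued function of the form*
$$g(T,a)=\pm\,G(Q^{f_T},a),$$
*where $Q$ is a deterministic oracle circuit of size at most $M$. In case (a), $G$ is a deterministic circuit of size at most $M$. In case (b), $G$ is any function.*

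**LEMMA 4.** *There is a polynomial $M$ such that the following holds for all large $n$ and every $\mu$. If $|\mathbb E_\mu[y\,g(T,a)]|\le\gamma$ for all predictors $g$ of size $M$, then $\mathbb E_\mu[y\,p(T,a)]\le\eta$.*

PROOF. Run Figure 1, generate $\mathbf h$ as in Step 2, and run $\mathcal S^{\mathbf h}(z)$. Let $W_0$ be the event that the output is $b$. For $1\le t\le k$, let $W_t$ be the event that a bad query is asked of box $t$. Write $\Pr^*$ for probabilities when $z$ is replaced by an independent blank envelope. We claim that
$$\big|\Pr[W_t]-{\Pr}^*[W_t]\big|\le k\gamma/2+\mathrm{negl}(n)\qquad(0\le t\le k). \tag{4}$$

*Removing the signs.* Fix $t$. For each $i\in\{1,\dots,k\}\setminus\{t\}$ in turn, replace $y_i$ in the definition of $c_i$ by a fresh uniform sign.

Consider the replacement at position $i$. Let $V(v)\in\{0,1\}$ indicate whether $W_t$ occurs when the sign $v$ is used there, with all other randomness unchanged. For a uniform independent sign $v$, the change in probability is
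$$
\begin{aligned}
\mathbb E[V(y_i)]-\mathbb E[V(v)]
&=\tfrac12\,\mathbb E\big[y_i\,(V(1)-V(-1))\big]\\
&=\tfrac12\,\mathbb E\big[y_i\cdot v\,(2V(v)-1)\big].
\end{aligned}\tag{5}
$$

Fix all underlying random choices except the triple $(T_i,a_i,y_i)$. These are the other triples, $\sigma$, $b$, $v$, the earlier replacement signs, and the coins of all algorithms. They are independent of that triple. Then $v(2V(v)-1)$ is a function of $(T_i,a_i)$, and it is a predictor:

- $Q$ carries out Step 2. It uses its oracle for $f_i$ and hardwired circuits for the other classifiers. In case (a) it outputs $\mathbf h$. In case (b) it outputs the labeled examples, from which $G$ computes $\mathbf h$.
- $G$ receives $a_i$, forms $u$ and $z$, and runs $\mathcal S^{\mathbf h}(z)$. It decides $W_t$ using $b$ if $t=0$, and the hardwired circuit for $f_t$ otherwise. Since $t\ne i$, it needs no access to $f_i$.

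The required sizes are bounded by a polynomial $M$ that does not depend on $\mu$, $t$, $i$ or the fixed values. By hypothesis, (5) is at most $\gamma/2$ in absolute value. All the replacements together change the probability by at most $k\gamma/2$.

*Removing the envelope.* After these replacements, the signs $c_i$ with $i\ne t$ are uniform, and independent of $\sigma$, the triples, $b$ and $\mathbf h$. Put $\xi=(b,\mathbf h,f_t)$, omitting $f_t$ if $t=0$. The distribution of $(u,b,\xi)$ given $\sigma$ now depends only on $\sigma_{j(t)}$, and does not depend on $\sigma$ at all if $t=0$.

For each $j$, the map $\sigma\mapsto(\beta,\sigma_j)$ is a bijection. Hence $\beta$ is uniform and independent of $(u,b,\xi)$. Given $\xi$ and the envelope, one can efficiently run $\mathcal S^{\mathbf h}$ and decide $W_t$. This is so in case (b) too, since $\mathbf h$ consists of polynomial-size circuits. Lemma 1(ii) now proves (4).

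*Conclusion.* A blank envelope and $\mathbf h$ are independent of $b$, so $\Pr^*[W_0]=1/2$. By (3), $\Pr^*[W_t]\le1/(100k)$ for $t\ge1$. The runs $\mathcal S^{\mathbf f}(z)$ and $\mathcal S^{\mathbf h}(z)$ coincide unless one of $W_1,\dots,W_k$ occurs. Thus
$$
\begin{aligned}
\Pr[\mathcal S^{\mathbf f}(z)=b]&\le\sum_{t=0}^k\Pr[W_t]\\
&\le\frac12+\frac1{100}+\frac{(k+1)k\gamma}2+\mathrm{negl}(n)\le0.52+\mathrm{negl}(n).
\end{aligned}
$$
The negligible term does not depend on $\mu$. For large $n$, Lemma 3 therefore rules out $\mathbb E_\mu[y\,p(T,a)]>\eta$. □

### 5.4 Step 4: One extractor for all tables and tests

PROOF OF THEOREM 2. Let $\Omega=\mathcal T_n\times\{0,1\}^s$. Let $K\subseteq[-1,1]^\Omega$ be the convex hull of the predictors of size $M$. It is compact and closed under negation. By the minimax theorem,
$$
\begin{aligned}
\min_{g\in K}\|p-g/\gamma\|_\infty
&=\min_{g\in K}\max_\mu\ \mathbb E_\mu\big[y\,(p-g/\gamma)\big]\\
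&=\max_\mu\big(\mathbb E_\mu[y\,p]-\Delta_\mu/\gamma\big),
\end{aligned}
$$
where $\Delta_\mu=\max_{g\in K}|\mathbb E_\mu[y\,g]|$.

If $\Delta_\mu>\gamma$, the last expression in parentheses is negative, because $|p|\le1$. If $\Delta_\mu\le\gamma$, it is at most $\eta$ by Lemma 4. So some mixture $\bar g$ of predictors satisfies $\|p-\bar g/\gamma\|_\infty\le\eta$.

Draw $g_1,\dots,g_J$ independently from this mixture, with
$$J=1+\big\lceil2\ln(2|\Omega|)/(\gamma\eta)^2\big\rceil=\mathrm{poly}(n).$$
At a given point of $\Omega$, their average differs from $\bar g$ by more than $\gamma\eta$ with probability at most $2e^{-J\gamma^2\eta^2/2}<1/|\Omega|$. Fix a choice for which this happens at no point.

The extractor $E$ runs the $J$ oracle circuits and concatenates their outputs. From this string and $a$, the function $H$ computes $\frac1{\gamma J}\sum_{l}g_l(T,a)$. Its error is at most $2\eta=\varepsilon$ everywhere. The extractor is efficient in both cases, and $H$ is efficient in case (a). □

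## 6. ACCURACY OF PRIVATE PUBLISHERS

Call a publisher *query-only* if it is efficient and accesses $T$ only through the black box $f_T$. Such a publisher is simply a model extraction algorithm.

**THEOREM 5.** *Every query-only publisher is private, with error zero. Conversely, assume LWE and let $\mathrm{Pub}$ be a private publisher for a learnable family. For every inverse polynomial $\varepsilon$ there is a query-only publisher $\mathrm{Pub}'$ such that, for all $T$ and $x$,*
$$\Big|\Pr_{R\leftarrow\mathrm{Pub}'(T)}[R(x)=1]-\Pr_{R\leftarrow\mathrm{Pub}(T)}[R(x)=1]\Big|\le\varepsilon. \tag{6}$$

PROOF. For the first claim, the simulator generates the releases itself and runs Bob.

For the second, let $a_x$ be the test $R\mapsto2R(x)-1$. It has a fixed polynomial length and is efficiently computable from $x$. Apply Theorem 2(a), and let $\pi(x)$ be $(1+H(E^{f_T},a_x))/2$, clipped to $[0,1]$. Then $\pi(x)$ is within $\varepsilon/2$ of the second probability in (6).

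The new publisher runs $E$, picks $\theta$ uniformly from $\{1,\dots,2^d\}$ with $d=\lceil\log_2(2/\varepsilon)\rceil$, and releases the circuit $x\mapsto[\pi(x)\ge\theta/2^d]$. This circuit outputs 1 with probability within $\varepsilon/2$ of $\pi(x)$. □

Since (6) holds at every input, the two publishers have the same expected accuracy, up to $\varepsilon$, under every distribution of labeled tuples. That distribution may depend on $T$ and be unknown to the extractor. It may be the training set or the underlying population.

Call a publisher *lossless* if $\Pr[R(x)=f_T(x)]\ge2/3$ for all $T$ and $x$. This includes every publisher that preserves all predictions. Call a family *extractable* if some extractor outputs a circuit computing $f_T$ exactly, for every $T$.

**COROLLARY 6.** *Assume LWE.*

*(a) A learnable family has a lossless private publisher if and only if it is extractable. In that case it has an efficient one that preserves all predictions and has error zero in (1).*

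*(b) If an arbitrary family has a lossless private publisher, then there is an extractor whose output determines $f_T$.*

PROOF. If the family is extractable, publish the extracted circuit. Conversely, for a lossless publisher, $p(T,a_x)\ge1/3$ when $f_T(x)=1$, and $p(T,a_x)\le-1/3$ otherwise. Theorem 2 with $\varepsilon=1/4$ gives
$$f_T(x)=[H(E^{f_T},a_x)>0]\qquad\text{for all }T,x.$$
This proves (b). For a learnable family $H$ is efficient, so hardwiring $E^{f_T}$ gives the circuit required in (a). □

We may take the tables to be the circuits of any class. Part (a) then says that, under LWE, *a learnable circuit class has a polynomially composable VBB obfuscator with auxiliary input if and only if polynomial-size circuits can learn it exactly from membership queries.*

## 7. NAÏVE BAYESIAN CLASSIFIERS

We use binary attributes and labels. As in [23], $P_c>0$ counts the records with label $c$, and $N^i_{t,c}$ counts those among them whose $i$-th attribute is $t$. The NBC is
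$$f_T(x)=[X_{x,1}\ge X_{x,0}],\qquad X_{x,c}=P_c\prod_{i=1}^n\frac{N^i_{x_i,c}}{P_c}.$$

For $\rho>1$, call $T$ *$\rho$-safe* if all its counts are positive and all ratios $P_c/P_{c'}$ and $N^i_{t,c}/N^i_{t,c'}$ are at most $\rho^{1/n}$. This is the safety condition of [23, Corollary 4].

### 7.1 From weights to tables

**LEMMA 7.** *Let $w_1,\dots,w_n,\theta$ be integers. Put $w_0=\sum_{i\ge1}w_i-2\theta+1$ and $B=\sum_{i\ge0}|w_i|$. Let $\nu$ labeled records be given, and let*
$$m\ge\max\{2B^2,\ 2\sqrt\nu,\ 8nB/\ln\rho\}$$
*be an integer. In deterministic time $\mathrm{poly}(n,m)$ one can build a $\rho$-safe table with $4m^2$ records, including the given ones, whose NBC is $[\sum_{i\ge1} w_ix_i\ge\theta]$.*

PROOF. Let $\kappa_1=1$ and $\kappa_0=-1$, and prescribe
$$P_c=2m(m+\kappa_cw_0),\qquad N^i_{t,c}=(m+\kappa_cw_0)(m+\kappa_c\kappa_tw_i).$$
Then $N^i_{0,c}+N^i_{1,c}=P_c$ and $P_0+P_1=4m^2$. Since $1\le B\le m/2$, every count is at least $m^2/4\ge\nu$. We can therefore insert the given records and fill the rest of each column, class by class, to meet the counts.

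For every $x$,
$$\frac m2\ln\frac{X_{x,1}}{X_{x,0}}=m\operatorname{artanh}\frac{w_0}m+\sum_{i\ge1}\kappa_{x_i}\,m\operatorname{artanh}\frac{w_i}m .$$
For $|v|\le1/2$ we have $|\operatorname{artanh}v-v|\le|v|^3$. So the right side is within $B^3/m^2\le1/4$ of
$$w_0+\sum_{i\ge1}\kappa_{x_i}w_i=2\Big(\sum_{i\ge1}w_ix_i-\theta\Big)+1 .$$
This is an odd integer, so the two have the same sign, and the NBC is as claimed.

Finally, each ratio in the safety condition is a product of at most two factors $(m\pm w_i)/(m\mp w_i)$. Its logarithm is at most $8B/m\le(\ln\rho)/n$. □

### 7.2 Which NBCs can be published

**COROLLARY 8.** *Assume LWE, and let $1\le t(n)\le\mathrm{poly}(n)$. Consider a family of tables whose NBCs are exactly the threshold functions with weights in $\{0,\dots,t(n)\}$; one exists by Lemma 7. It has a lossless private publisher if and only if $t$ is bounded.*

PROOF. These functions can be learned exactly from membership queries in time $n^{O(t)}$ [1]. For bounded $t$, publish the learned function.

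For the converse we use a lower bound of the kind given in [2]. If $t$ is unbounded, then for each constant $d\ge1$ there are infinitely many $n$ with $t(n)>d$. For these $n$ the family contains $g(x)=[\,|x|\ge d+1]$, where $|x|$ is the Hamming weight. For each $\alpha$ of weight $d$ it also contains
$$g_\alpha(x)=[\,d|x|+\langle\alpha,x\rangle\ge d(d+1)].$$
The function $g_\alpha$ differs from $g$ only at $\alpha$. So the extractor of Corollary 6(b), run on $g$, must query all $\binom nd$ such points. For large enough $d$ this exceeds its size. □

**COROLLARY 9.** *Assume LWE. Let $\mathrm{Pub}$ be a private publisher for a family of NBCs containing all the tables $T^0_\alpha,T^1_\alpha$ of Section 1. On one of these tables its expected training accuracy is at most $1/2+O(1/n)$, although the NBC has training accuracy $1-O(1/n^2)$.*

PROOF. In both tables, $X_{x,0}>0=X_{x,1}$ for $x\ne\alpha$. In $T^1_\alpha$ we have $X_{\alpha,1}=n^2>2^{1-n}=X_{\alpha,0}$. In $T^0_\alpha$ we have $X_{\alpha,0}\ge n^2+2-n>1=X_{\alpha,1}$. Thus the NBCs are as described in Section 1, and each is correct on all but at most three records.

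Apply Theorem 2(b) with $\varepsilon=1/n$, and choose an $\alpha$ that $E$ does not query when run on the zero function. Then $E$ has the same output on both tables, so their values of $\Pr[R(\alpha)=1]$ differ by at most $1/n$. The two expected accuracies therefore sum to at most $1+O(1/n)$. □

### 7.3 One release and no background knowledge

We now store the envelope in the classifier's own weights. The release may then be larger than the envelope, so we need *unleveled* fully homomorphic encryption (FHE). This means that evaluation is correct for circuits of every size, while the keys, the ciphertext of each output bit, and the decryption circuit have fixed polynomial size. Such schemes follow from LWE with a circular-security assumption, by bootstrapping [10, 17]. With them, Lemma 1 holds without a size bound on $F$.

**THEOREM 10.** *Assume LWE and unleveled FHE, and fix constants $\varepsilon>0$ and $\rho>1$. There are polynomial-time algorithms Extend and Recover with the following properties. Let $T_0$ be any table with $\lambda$ records and $\lambda$ attributes. The randomized algorithm Extend outputs a table $T$ with $n=\mathrm{poly}(\lambda)$ attributes that contains the records of $T_0$, padded with zeros, such that:*

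1. *$T$ is $\rho$-safe, and $f_T$ is a threshold function with integer weights between $0$ and $n^\varepsilon$.*
2. *For any two inputs $T_0,T_0'$ of these dimensions, the resulting black boxes are computationally indistinguishable.*
3. *If a circuit $R$ agrees with $f_T$ on the records of $T$, then $\mathrm{Recover}(1^\lambda,R)=T$.*

Tables of other dimensions can be padded first.

PROOF. We use security parameter $\lambda$.

*Construction.* Let $\alpha\in\{0,1\}^{2\lambda}$ be a uniform $\lambda$-bit string followed by its complement, so that $|\alpha|=\lambda$. Draw $\beta\in\{0,1\}^\lambda$ uniformly, and let
$$z=\mathrm{Env}\big(\alpha,\beta,(\alpha,T_0)\big)\in\{0,1\}^\ell,$$
where $\ell=\mathrm{poly}(\lambda)$ depends only on $\lambda$.

The attributes form three groups: $x\in\{0,1\}^{2\lambda}$, $x'\in\{0,1\}^\lambda$ and $x''\in\{0,1\}^\ell$. Define
$$d=|x|-\lambda+\langle z,x''\rangle,\qquad e=\lambda(\langle\alpha,x\rangle-\lambda)+\langle\beta,x'\rangle,$$
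$$f(x,x',x'')=[(\lambda^2+1)\,d+e\ge1].$$
All weights of $f$ lie between $0$ and $\lambda^2+\lambda+1$. Add attributes of weight zero until this bound is at most $n^\varepsilon$. They are set to zero in all the points listed below.

Since $-\lambda^2\le e\le\lambda$, we have $f=1$ when $d\ge1$, and $f=0$ when $d\le-1$. When $d=0$ we have $|x|\le\lambda$, so $e\ge1$ holds exactly if $x=\alpha$ and $\langle\beta,x'\rangle\ge1$. Hence
$$f(x,x',x'')=[d\ge1]\qquad\text{whenever }x\ne\alpha. \tag{7}$$
Writing $\mathbf 1_j$ for a unit vector and $x_0=1^\lambda0^\lambda$, we also have
$$f(x_0,0,\mathbf 1_l)=z_l,\qquad f(\alpha,\mathbf 1_j,0)=\beta_j. \tag{8}$$

Build $T$ by Lemma 7, choosing $m=\mathrm{poly}(\lambda)$ by a fixed rule. The prescribed records are those of $T_0$ and the $\ell+\lambda$ points in (8), the latter labeled by $f$. Then $f_T=f$, and property 1 holds.

*The black box hides $T_0$.* The function $g_z=[d\ge1]$ is efficiently computable from $z$ alone. By (7), a distinguisher behaves identically with oracles $f$ and $g_z$ until it asks a query with $x=\alpha$. Given $(\alpha,z)$, we can run it with $g_z$, observe its output, and detect such a query.

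The string $\beta$ is uniform and independent of $(\alpha,T_0)$. By Lemma 1(ii), replacing $z$ by a blank envelope changes the probabilities of both observations negligibly. After the replacement the run is independent of $\alpha$, so $q$ queries include $x=\alpha$ with probability at most $q2^{-\lambda}$. Thus the oracle $f$ is indistinguishable from $g_{z^*}$, whose distribution does not depend on $T_0$. This proves property 2.

*The release reveals $T$.* By (8), Recover can read $z_l=R(x_0,0,\mathbf 1_l)$ for every $l$. It then forms the circuit
$$F(x)=\big(R(x,\mathbf 1_j,0)\big)_{j\le\lambda}.$$
Again by (8), $F(\alpha)=\beta$, so Lemma 1(i) yields $(\alpha,T_0)$. Recover computes $\beta=F(\alpha)$ and repeats the deterministic construction of $T$ from $(\alpha,\beta,z,T_0)$. This proves property 3. □

Property 3 applies to every set of counts that yields the same classifier, including the output of the transformation in [23], and to every other implementation.

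For uniform $T_0$, its first bit can be computed from any circuit for $f_T$, but can be guessed from the black box with only negligible advantage. So, under the assumptions of Theorem 10, monotone threshold gates with weights at most $n^\varepsilon$ have no VBB obfuscator even in the original sense of [5].

## 8. CONCLUSION AND FUTURE WORK

For learnable classifiers, under LWE, composable black-box privacy against arbitrary background knowledge permits exactly the accuracy that model extraction achieves, up to an inverse polynomial. Access to the table, unlimited computation and cryptography give the publisher no further advantage. For NBCs, assuming also FHE, lossless publishing fails already for one release and an attacker who knows nothing in advance.

A publisher who wants more accuracy must therefore relax the guarantee. It can, for example, restrict the attacker's prior, as in [23], or restrict the tables.

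Three questions remain open. For families that are not learnable, we have shown that efficient queries determine a losslessly publishable classifier, but not that it can be reconstructed efficiently. Our extractors are non-uniform, and we do not know when they can be made uniform. Finally, we do not know whether Theorem 10 follows from LWE alone.
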